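# Gaussian Process Planning in Polynomial Time: An Approximation Scheme for Lipschitz Continuous Rewards on Domains of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that nonmyopic adaptive *Gaussian process planning* (GPP) can be solved almost optimally in time polynomial in the planning horizon $H$. We consider a robot on a graph $\mathcal S$ of polynomial growth that collects bounded Lipschitz continuous rewards from a Gaussian field with short-range dependence. This covers squared exponential and Matérn fields on grids of any size, with any prior mean and any prior data. We compute, in time $f(\epsilon)\,\mathrm{poly}(|\mathcal S|,H)$, a policy whose expected total reward is within $\epsilon H$ of the Bayes-optimal value. Earlier planners with this guarantee take time exponential in $H$. For saturating rewards, $f(\epsilon)=\exp\exp(\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon))$, which is optimal up to the polylogarithm under the randomized exponential time hypothesis. Under that hypothesis, the smallest loss per step achievable in polynomial time is $(\log\log H)^{-1/2+o(1)}$. Without Lipschitz continuity, no approximation scheme exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

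## 1 Introduction

A robot that harvests rewards from an unknown field must decide where to look, how long to look, and when to stay with what it has found. Ling, Low, and Jaillet (2016) formulated this as GPP: the field is a *Gaussian process* (GP), the reward is Lipschitz continuous, and the goal is the Bayes-optimal policy for $H$ steps. Three lines of work bear on whether this goal is computationally attainable.

**Nonmyopic planning with GPs.** The $\epsilon$-GPP policy of Ling, Low, and Jaillet meets any given loss bound, but its search tree is exponential in $H$, even when a loss proportional to $H$ is allowed. The macro-action planner of Kharkovskii, Ling, and Low (2020) is exponential in the number of stages. Faster methods, such as assuming the most likely observations (Marchant, Ramos, and Sanner 2014), cannot meet an arbitrary loss bound.

**Regret minimization.** The *upper confidence bound* (UCB) algorithm of Srinivas et al. (2010) has sublinear regret when the information gain is sublinear in $H$. It ignores travel. Moreover, the information gain is linear in $H$ when the domain is too large to survey, which is when the choice of route matters most.

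**Stochastic routing and planning.** For Bayesian bandits with independent arms and a travel budget, Guha and Munagala (2013) give a $(4+\epsilon)$-approximation and note that the problem is MAX-SNP-hard because it contains orienteering. The approximation schemes of Fu, Li, and Xu (2018) concern independent items without travel. Quasi-polynomial planners for partially observable problems (Golowich, Moitra, and Rohatgi 2023; Dobson, Jog, and Shiu 2026) need each observation to be informative about the whole hidden state, which a local measurement is not.

GPP combines routing with correlated, noisy observations, so one might expect it to be inapproximable too. This paper shows otherwise. We give what is, to our knowledge, the first polynomial-time approximation scheme for GPP on domains of unbounded size (Section 3). The degree of the polynomial does not depend on $\epsilon$, and the dependence on $\epsilon$ is essentially optimal (Section 4).

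The reason is that the maximum of many weakly dependent Gaussians barely changes when most of them are discarded, a form of superconcentration (Chatterjee 2014). With Lipschitz rewards, a crude route through many long shots is therefore almost as good as the best route. We show that what remains of the problem is a bounded number of adaptive decisions, and that these can be optimized by a small dynamic program. We borrow the shifting technique (Hochbaum and Maass 1985), color-coding (Alon, Yuster, and Zwick 1995), and a $k$-MST approximation (Garg 2005).

## 2 Gaussian Process Planning (GPP)

**Notations and Preliminaries.** The domain $\mathcal S$ is a finite connected undirected graph with distance $d$ and closed balls $B(s,r)$. The robot starts at $s_0$. At time $t=1,\ldots,H$ it chooses $s_t$ with $d(s_{t-1},s_t)\le1$, so it may also wait. It measures $Z_t=Y_{s_t}+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal N(0,\sigma_n^2)$ and $\sigma_n>0$. Let $\mathcal S_0\triangleq B(s_0,H)$.

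**Modeling the Field.** The field $Y=(Y_s)_{s\in\mathcal S}$ is Gaussian with means $\mu_s$ and variances $\sigma_s^2$, after conditioning on any prior data. The means are arbitrary. Let
$$\Delta_s^r\triangleq\mathbb E[\,Y_s-\mu_s\mid Y_u: d(u,s)>r\,]$$
be the part of $Y_s$ that is predictable from beyond distance $r$. For fixed $\kappa,\Lambda\ge1$, all $s$, and all $r\ge1$, we assume:

- **(A1)** $|B(s,r)|\le\Lambda r^\kappa$.
- **(A2)** $\sigma_s\le1$, and $\Delta_s^r$ has standard deviation at most $\rho(r)\triangleq\Lambda r^{-\kappa-1}$.

**Proposition 1.** *Let $\mathcal S\subset\mathbb Z^p$ have nearest-neighbor moves, with graph distance at most a fixed polynomial of Euclidean distance (e.g., a box of any size). Fix a squared exponential or Matérn kernel with signal variance at most $1$. Then (A1) and (A2) hold with constants that do not depend on $|\mathcal S|$, the prior mean, or the prior data gathered in $\mathcal S$.*

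Its proof is in Appendix A.

**Problem Formulation.** A policy $\pi$ chooses each $s_t$ from the earlier measurements, possibly at random. For a reward function $R$, its value is
$$V^\pi\triangleq\mathbb E\sum_{t=1}^H R(Z_t)=\mathbb E\sum_{t=1}^H h(Y_{s_t}),\qquad h(y)\triangleq\mathbb E\,R(y+\varepsilon_1).$$
Its *loss* is $V^*-V^\pi$, where $V^*\triangleq\max_\pi V^\pi$.

**Lipschitz Continuous Reward Functions.** For the measurement-dependent rewards $R_1+R_2$ of Ling, Low, and Jaillet, $h$ is Lipschitz continuous. After a choice of units, we assume:

- **(A3)** $h:\mathbb R\to[0,1]$ is $1$-Lipschitz and has limits at $\pm\infty$.

Let $b(\epsilon)\ge1$ be such that $h$ varies by at most $\epsilon$ on each of $(-\infty,-b(\epsilon)]$ and $[b(\epsilon),\infty)$. The reward is *saturating* if $b(\epsilon)\le\mathrm{polylog}(1/\epsilon)$. Examples are a turbine's power curve, the unit step, and the Gaussian reward. Corollary 2 treats unbounded rewards, such as the identity reward of Bayesian optimization and the logarithmic reward.

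We regard $\kappa,\Lambda,\sigma_n,R$ as fixed. The input is the graph, the mean, the covariance, $H$, and $\epsilon$. Real arithmetic, Gaussian sampling, and evaluating elementary functions and Gaussian averages of $R$ take unit time.

## 3 An Approximation Scheme for GPP

We divide the locations into two kinds. Most can surprise the robot only rarely, and their combined worth is captured by a deterministic *search value*. Each of the others has a fair chance of paying almost the largest possible reward, so few of them ever need inspection.

Throughout, $1/\epsilon$ is a sufficiently large integer, and we aim for loss $\mathcal O(\epsilon H)$. Let $b$ be $b(\epsilon)$ rounded up to a multiple of $\epsilon$. Replace $h$ by its piecewise linear interpolant on $\epsilon\mathbb Z\cap[-b,b]$, continued as a constant on either side. This changes every value by at most $\epsilon H$. After adding a constant, $\max h=h(y^*)=1$ for some $y^*\in[-b,b]$. Write $\lambda(x)\triangleq\log((x+2)/\epsilon)$.

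**Lemma 1.** *There is a constant $c_1\ge3$ with the following property. Let $x\ge0$, and give each $s$ in a set $U$ a target $y_s$ with $|y_s-\mu_s|\le\sigma_s\sqrt{2x}$.*

*(a) Each $s\in U$ has $\mathbb P(|Y_s-y_s|\le\epsilon)\ge\epsilon e^{-x}/5$.*

*(b) If $\log|U|\ge x+c_1\lambda(x)$, then with probability at least $1-2\epsilon$, some $s\in U$ has $|Y_s-y_s|\le3\epsilon$.*

Its proof is in Appendix B.

**Quiet and Pivotal Locations.** Fix a large constant $c_0\ge c_1$, depending only on $\kappa$ and $\Lambda$, and take $\epsilon$ small relative to it. Put
$$a\triangleq6c_0\log\tfrac1\epsilon,\quad x^*\triangleq\frac{2a^2(b+1)^2}{\epsilon^2},\quad q^*\triangleq\frac{\epsilon e^{-x^*}}5,\quad M\triangleq\big\lceil e^{x^*+c_1\lambda(x^*)}\big\rceil.$$
Then $Mq^*\ge2\log(1/\epsilon)$, and $M$ exceeds any fixed power of $1/\epsilon$.

**Definition 1.** Let $w_s\triangleq\max(\epsilon,2a\sigma_s^2/\epsilon)$. Location $s$ is *quiet* if $|h(y)-h(\mu_s)|\le\epsilon$ whenever $|y-\mu_s|\le w_s$, and *pivotal* otherwise. Its UCB at level $x\ge0$ is
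$$u_s(x)\triangleq\max\{h(y):|y-\mu_s|\le\sigma_s\sqrt{2x}\}.$$

**Lemma 2.** *(a) If $s$ is quiet, then $\mathbb E\,h(Y_s)\ge h(\mu_s)-2\epsilon$. Moreover, $u_s(x')\le u_s(x)+\epsilon$ whenever $x,x'\ge0$ and $x'-x\le c_0\lambda(x')$.*

*(b) If $s$ is pivotal, then $\mathbb P(h(Y_s)\ge1-\epsilon)\ge q^*$. Any set $U$ of $M$ pivotal locations has $\mathbb E\max_{s\in U}h(Y_s)\ge1-5\epsilon$.*

Its proof is in Appendix C. If $H<M^{24}$, we simply run $\epsilon$-GPP. From now on, $H\ge M^{24}$.

**Clusters.** Let $D\triangleq\lceil H^{1/(4\kappa)}\rceil$. Link two pivotal locations of $\mathcal S_0$ if their distance is at most $2D/\epsilon$, and call the connected components *clusters*. A cluster is *small* if it has fewer than $M$ members, and *large* otherwise.

Fix an offset $j\in\{0,\ldots,1/\epsilon-1\}$. The *patch* and *halo* of a cluster $C$ are
$$P_C\triangleq\{s\in\mathcal S_0:d(s,C)\le jD\},\qquad P_C^+\triangleq\{s\in\mathcal S_0:d(s,C)\le(j+1)D\}.$$
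The *buffer* is $\bigcup_C(P_C^+\setminus P_C)$. The *free set* is $F\triangleq\mathcal S_0\setminus\bigcup_C P_C^+$. These definitions and (A1) give the following facts:

- Halos are disjoint, and every free location is quiet.
- $P_C$ is at distance more than $D$ from $\mathcal S_0\setminus P_C^+$.
- Buffers of different offsets are disjoint.
- A small cluster's halo has size and diameter at most $M^2H^{1/4}\le H^{1/3}$.

**Search Values.** Let $r_H\triangleq\lceil\epsilon^{-2}\log H\rceil$ and $k_H\triangleq\lfloor\epsilon H/r_H\rfloor\ge\sqrt H$. Given a finite metric, a root, and $k$, the polynomial-time algorithm of Garg (2005) finds a tree joining the root to $k$ other points with at most twice the minimum length.

For $v\in F$, $1\le k\le k_H$, and $\theta\in\{0,\epsilon,\ldots,1\}$, run this algorithm on the points $\{s\in F:u_s(\log k)\ge\theta\}$, with metric $d$ and a copy of $v$ as root. *Accept* $\theta$ if, for some $k$, it returns a tree of length at most $12\epsilon H$. Define the search value $g(v)$ and search set $U(v)$ as follows:

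- For $v\in F$, $g(v)$ is the larger of $h(\mu_v)$ and the largest accepted $\theta$. Accordingly, $U(v)$ is $\{v\}$ or the $k$ points of the accepted tree.
- For $v$ in a large cluster's halo, $g(v)=1$. The set $U(v)$ consists of $M$ members that are connected by links and include one nearest to $v$.
- For $v$ in a small cluster's halo, $g(v)=0$.

In the first two cases, the robot can tour $U(v)$ from $v$ and measure each of its locations $r_H$ times in $\mathcal O(\epsilon H)$ steps. The next result says that such a search attains $g$, and that no adaptive policy finds much more.

**Lemma 3.** *(a) Whenever $U(v)$ is defined, $\mathbb E\max_{s\in U(v)}h(Y_s)\ge g(v)-6\epsilon$.*

*(b) Under any policy, with probability $1-\mathcal O(\epsilon)$, every visited $v\in F$ has $h(Y_v)\le g(v)+4\epsilon$.*

Its proof is in Appendix D.

**A Fully Observable Game.** For each small cluster, let $X_C\triangleq\max_{s\in P_C}h(Y_s)$. Draw $H^3$ samples of $X_C$, round them down to multiples of $1/H$, and let $\nu_C$ be their empirical law. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the distribution function before rounding is uniformly accurate to $1/H$, except with probability $2e^{-2H}$. So, with probability at least $1-\epsilon$, for all offsets and small clusters,
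$$\mathcal W_1(\nu_C,\mathrm{law}(X_C))\le2/H\quad\text{and}\quad\nu_C([1-2\epsilon,1])\ge q^*/2,\tag{1}$$
where $\mathcal W_1$ is the Wasserstein distance. Lemmas 4–6 treat the $\nu_C$ as fixed and assume (1).

A state of the game is $(v,T,\mathcal L)$: a location in $\mathcal S_0$, the time left, and a list of at most $M$ *offers* $(C,x)$ with $x\in[0,1]$. Let $m(v)\triangleq h(\mu_v)$ on $F$ and $m(v)\triangleq0$ elsewhere. Let $\gamma(v,\mathcal L)\triangleq x$ if $v\in P_C^+$ for some $(C,x)\in\mathcal L$, and $\gamma(v,\mathcal L)\triangleq g(v)$ otherwise. While $T\ge1$, the player may:

- **Move** to $u\in\mathcal S_0$ with $d(u,v)\le1$, spending one time unit and earning $m(u)$.
- **Open** an unopened small cluster $C$ with $v\in P_C^+$, provided $|\mathcal L|<M$. This takes no time and adds $(C,x)$ to $\mathcal L$, with $x$ drawn independently from $\nu_C$.
- **Settle**, which ends the game and earns $T\gamma(v,\mathcal L)$.

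We use two variants. In the *ideal game*, with value function $W$, the rate $\gamma$ becomes $1$ once $|\mathcal L|=M$. In the *colored game*, with value function $\widehat W$, each cluster receives an independent uniform color out of $M^3$, and no two clusters of the same color may be opened. Both value functions are $H$-Lipschitz in each listed $x$, because the payoff of every fixed strategy is. Let $W_j$ and $\widehat W_j$ be their values at $(s_0,H,\emptyset)$ for offset $j$.

**Lemma 4.** *For some offset $j$, $V^*\le W_j+\mathcal O(\epsilon H)$.*

**Lemma 5.** *Averaged over colors, $\mathbb E\,\widehat W_j\ge W_j-4\epsilon H$. The colored game can be solved in time $e^{\mathcal O(M\log M)}\mathrm{poly}(|\mathcal S|,H)$.*

Their proofs are in Appendices E and F. The first uses that $W$ is convex in $T$. The second uses that the player never needs to remember more than one offer.

**The Policy.** Choose the offset that maximizes $\widehat W_j$, and play the colored game optimally:

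- To move, make the same move and discard the measurement.
- To open $C$, measure each location of $P_C$ exactly $\lceil H^{1/3}\rceil$ times and return. Record as $x$ the largest value of $h$ at the sample means, rounded down to a multiple of $1/H$.
- To settle in the halo of an opened cluster, go to the empirically best location of its patch and stay. To settle elsewhere, search $U(v)$ and stay at its empirically best location, or stay in place if $U(v)$ is undefined.

The policy $\widehat\pi$ consists of the first $H$ steps of this procedure.

**Lemma 6.** *For every coloring, $V^{\widehat\pi}\ge\max_j\widehat W_j-\mathcal O(\epsilon H)$.*

Its proof is in Appendix G.

**Performance Guarantee.** Combining Lemmas 4–6 gives the main result.

**Theorem 1.** *Under (A1)–(A3), for every $\epsilon\in(0,1/2)$, a randomized algorithm computes and executes a policy with loss at most $\epsilon H$ in total time*
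$$\exp\exp\!\big(\mathcal O(b^2\epsilon^{-2}\log^2(1/\epsilon))\big)\cdot\mathrm{poly}(|\mathcal S|,H),$$
*where $b=b(c\epsilon)$ for a constant $c>0$. The polynomial does not depend on $\epsilon$.*

**Corollary 1.** *For a saturating reward, loss $H(\log\log H)^{-1/2+o(1)}$ is achievable in polynomial time.*

**Corollary 2.** *Assume (A1) and (A2). Let $h$ be $1$-Lipschitz and possibly unbounded, with finite or infinite limits at $\pm\infty$. Given any $\bar h\ge1+\mathbb E\max_{s\in\mathcal S_0}|h(Y_s)|$, loss $\epsilon\bar hH$ is achievable in time $f(\epsilon)\,\mathrm{poly}(|\mathcal S|,H)$, where $f$ does not depend on $\bar h$.*

The proofs are in Appendix H.

*Remark 1.* However long the horizon, $\widehat\pi$ reacts to its measurements at most $M+1$ times: once per opened cluster and once after the final search.

## 4 Lower Bounds and Discussion

This section shows that the running time and the restrictions on the reward reflect real obstacles. The randomized *exponential time hypothesis* (ETH; Impagliazzo and Paturi 2001) implies that 3-SAT on $N$ variables has no bounded-error algorithm running in time $2^{o(N)}$. Complexity assumptions refer to the model of computation used by the planner.

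**Dependence on the Loss Bound.** The doubly exponential factor is needed even for independent locations.

**Theorem 2.** *Let $R(z)=\min(1,\max(0,z))$, $\sigma_n=1$, $\kappa=2$, and let $\Lambda$ be a suitable constant. Under randomized ETH, there is $c>0$ such that no algorithm achieves either of the following on all instances satisfying (A1) and (A2):*

*(a) loss $\epsilon H$, for every given $\epsilon$, in time $\exp\exp(c/\epsilon^2)\,\mathrm{poly}(|\mathcal S|,H)$;*

*(b) loss $cH/\sqrt{\log\log H}$, for all large $H$, in polynomial time.*

**Dependence on the Reward.** The scheme extends neither to discontinuous $h$ nor to the variance-based rewards used in active learning.

**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is $c>0$ such that loss $cH$ is not achievable in polynomial time under (A1) and (A2), with $\kappa=2$ and a suitable $\Lambda$, in either of these settings:*

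*(a) the reward is the unit step and $\sigma_n=0$;*

*(b) the reward is the predictive standard deviation of $Z_t$ and $\sigma_n$ is a small constant.*

Both proofs are in Appendix I. So, although GPP expresses Bayesian optimization and active learning in one framework, the two differ in approximability on this class of domains.

**Limitations.** Theorem 1 classifies the problem, and its constants are far too large for practice. It requires fixed hyperparameters, reversible moves, and the ability to wait. The experiments of Ling, Low, and Jaillet had no waiting action. The lower bounds concern the whole class (A1)–(A2), and we do not prove them for the squared exponential kernel on a box.

## 5 Conclusion

This paper gives an efficient polynomial-time approximation scheme for GPP with Lipschitz continuous rewards on domains of any size, with essentially optimal dependence on the loss bound. Lipschitz continuity was introduced into GPP to discretize the measurements. It also removes the exponential dependence on the horizon. Irreversible motion and length-scales that grow with $H$ remain open.

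## A Proof of Proposition 1

(A1) holds with $\kappa=p$. For (A2), we use the argument of Combes and Thomas (1973). Let $P\succeq\alpha I$ be symmetric and indexed by a subset of $\mathbb Z^p$, with off-diagonal entries $\mathcal O(e^{-c\|s-u\|})$. Put $E=\mathrm{diag}(e^{c'\|s-\cdot\|})$. For small $c'>0$, the absolute row and column sums of $EPE^{-1}-P$ are at most $\alpha/2$. Hence $\|EP^{-1}E^{-1}\|\le2/\alpha$, so $|(P^{-1})_{us}|\le(2/\alpha)e^{-c'\|s-u\|}$, however large the diagonal of $P$ is.

The kernel matrix $K$ on $\mathcal S$ has exponentially decaying entries. Its eigenvalues lie between the extrema of the periodized spectral density, which is continuous and positive. So the entries of $K^{-1}$ also decay exponentially.

Prior data turn the precision matrix into $P=K^{-1}+(\text{a nonnegative diagonal matrix})$. For $B=B(s,r)$, the coefficients of $\Delta_s^r$ form row $s$ of $-P_{BB}^{-1}P_{BB^c}$. The first paragraph applies to $P_{BB}$, so the coefficient of $Y_u-\mu_u$ is $\mathcal O(e^{-c''\|s-u\|})$. Since $\|s-u\|\ge\Omega(r^{\Omega(1)})$ for $u\notin B$ and $\sigma_u\le1$, the standard deviation of $\Delta^r_s$ decays faster than any power of $r$. ∎

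## B Proof of Lemma 1

Write $y_s-\mu_s=\sigma_s\xi_s$ with $|\xi_s|\le\sqrt{2x}$, and let $q=\epsilon e^{-x}/5$. The interval $[\xi_s-\epsilon,\xi_s+\epsilon]$ contains a subinterval of length $\epsilon$ on which the standard normal density is at least $e^{-x}/5$. It therefore contains an interval $I_s$ of standard normal measure exactly $q$. As $\sigma_s\le1$, this proves (a).

For (b), let $r=\Lambda(x+2)/\epsilon^2$, so that $\rho(r)\le\epsilon^2/(x+2)$. Greedy selection finds at least $|U|/(\Lambda r^\kappa)$ locations of $U$ that are pairwise more than $r$ apart. If $c_1$ is large, we can take $n=\lceil\log(1/\epsilon)/q\rceil$ of them, labeled $1,\ldots,n$.

Write $Y_i-\mu_i=A_i+\tau_iN_i$, where $A_i=\mathbb E[Y_i-\mu_i\mid Y_1,\ldots,Y_{i-1}]$. The $N_i$ are independent standard normals, and $N_i$ is independent of $A_i$. By (A2) and Jensen's inequality, $A_i$ has standard deviation at most $\rho(r)$. Hence $0\le\sigma_i-\tau_i\le\rho(r)$. If $N_i\in I_i$, then
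$$|Y_i-y_i|\le|A_i|+\epsilon+\rho(r)\sqrt{2x}\le|A_i|+2\epsilon.$$
The probability that no $N_i$ lies in $I_i$ is $(1-q)^n\le\epsilon$. By independence and Chebyshev's inequality, the probability that some $i$ has both $N_i\in I_i$ and $|A_i|>\epsilon$ is at most $nq\epsilon^2\le\epsilon$. ∎

## C Proof of Lemma 2

From here on we use two standard facts about centered Gaussians $G_i$ of variance at most $\sigma^2$:
$$\mathbb P(|G_i|>\sigma\sqrt{2x})\le e^{-x},\qquad \mathbb E\max_{i\le n}|G_i|\le\sigma\sqrt{2\log(2n)}.\tag{2}$$
Note also that $\log|\mathcal S_0|=\mathcal O(\log H)$.

(a) A maximum of two numbers is at least their geometric mean, so $w_s\ge\sigma_s\sqrt{2a}$. Thus $\mathbb P(|Y_s-\mu_s|>w_s)\le e^{-a}\le\epsilon$, which gives the first claim.

For the second, assume $x<x'$. If $x'\ge\epsilon^{-4}$, then $\sqrt{2x'}-\sqrt{2x}\le\sqrt2\,c_0\lambda(x')/\sqrt{x'}\le\epsilon$, and Lipschitz continuity suffices.

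Otherwise $x'-x\le a$. Let $y$ attain $u_s(x')$ and put $w=|y-\mu_s|$. If $w\le w_s$, then $h(y)\le h(\mu_s)+\epsilon\le u_s(x)+\epsilon$. If $w>w_s$, then
$$(w-\epsilon)^2\le w^2-\epsilon w\le2\sigma_s^2x'-2a\sigma_s^2\le2\sigma_s^2x.$$
Moving $y$ by $\epsilon$ toward $\mu_s$ then shows $u_s(x)\ge h(y)-\epsilon$.

(b) Since $h$ is $1$-Lipschitz, a pivotal $s$ has $w_s>\epsilon$. So $w_s=2a\sigma_s^2/\epsilon$ and $\sigma_s>\epsilon/\sqrt{2a}$. Also $|\mu_s|\le b+w_s$, because $h$ is constant on either side of $[-b,b]$. Therefore
$$|y^*-\mu_s|\le2b+w_s\le2a(b+1)\sigma_s/\epsilon=\sigma_s\sqrt{2x^*}.$$
Apply Lemma 1 with $x=x^*$ and all targets equal to $y^*$. ∎

## D Proof of Lemma 3

(a) Large clusters are covered by Lemma 2(b). For $v\in F$, let $x'=\log|U(v)|$, so that $u_s(x')\ge g(v)$ on $U(v)$. Put $x=x'-c_1\lambda(x')$.

If $x\ge0$, Lemma 2(a) gives $u_s(x)\ge g(v)-\epsilon$. By Lemma 1(b), with targets attaining $u_s(x)$, the maximum is at least $g(v)-4\epsilon$ with probability at least $1-2\epsilon$. If $x<0$, Lemma 2(a) gives $h(\mu_s)=u_s(0)\ge g(v)-\epsilon$, and hence $\mathbb E\,h(Y_s)\ge g(v)-3\epsilon$.

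(b) Let $r=r_H$ and $\widetilde Y_s=Y_s-\Delta_s^r$. This Gaussian has mean $\mu_s$ and variance at most $\sigma_s^2$, and it is independent of the field outside $B(s,r)$. By (2) and Markov's inequality, $\max_{s\in\mathcal S_0}|\Delta_s^r|\le\epsilon$ with probability $1-\mathcal O(\epsilon)$.

Say that $s$ is *sighted* at the first $t\ge0$ with $d(s_t,s)\le r$. Split the times $0,\ldots,H$ into at most $1/\epsilon+1$ blocks of at most $\lceil\epsilon H\rceil$ consecutive times. For $\theta\in\{0,\epsilon,\ldots,1\}$, the *$\theta$-rank* of $s\in F$ is the least integer $i\ge0$ with $u_s(i)\ge\theta$. If the rank is $i\ge1$, then (2) gives $\mathbb P(h(\widetilde Y_s)\ge\theta)\le e^{1-i}$. If no such integer exists, this probability is zero.

For each block, each $\theta$, and each $i\ge1$, *mark* the first $n_i=\lfloor\epsilon^3e^i/i^2\rfloor$ locations of $\theta$-rank $i$ sighted in the block, breaking ties in a fixed order. Whether $s$ is marked depends only on the path up to its sighting. That path uses only measurements outside $B(s,r)$, so the marking of $s$ is independent of $\widetilde Y_s$. Hence the probability that, for some $\theta$, a location marked for $\theta$ has $h(\widetilde Y_s)\ge\theta$ is at most
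$$(1/\epsilon+1)^2\sum_{i\ge1}n_ie^{1-i}=\mathcal O(\epsilon).$$

Exclude both exceptional events, and let $v\in F$ be visited. Let $\theta$ be $h(\widetilde Y_v)$ rounded down to $\epsilon\mathbb Z$, so that $h(Y_v)\le\theta+2\epsilon$. It remains to show $g(v)\ge\theta-2\epsilon$, and we may assume $\theta\ge2\epsilon$.

Let $i$ be the $\theta$-rank of $v$. If $i=0$, then $g(v)\ge h(\mu_v)\ge\theta$. Otherwise $v$ is unmarked, so at least $n=n_i+1$ locations of $\theta$-rank $i$ were sighted in the same block as $v$. Since $\log n\ge i-3\lambda(i)$, Lemma 2(a) gives $u_s(\log n)\ge\theta-\epsilon$ for all of them.

Keep $k=\min(n,k_H)$ of these locations. By (A1), $n\le\lceil\epsilon H\rceil\Lambda r^\kappa$. So, if $k<n$, then $n/k=\mathcal O(r^{\kappa+1})$ and $\log n\ge\frac12\log H$. In either case $\log n-\log k\le c_0\lambda(\log n)$, and Lemma 2(a) gives $u_s(\log k)\ge\theta-2\epsilon$.

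The robot's walk during the block, together with $k+1$ paths of length at most $r$, connects $v$ to the kept locations using at most $3\epsilon H$ edges. Doubling and shortcutting gives a tree on these points of length at most $6\epsilon H$. Garg's algorithm therefore returns length at most $12\epsilon H$, and $\theta-2\epsilon$ is accepted. ∎

## E Proof of Lemma 4

We need three auxiliary results. The first replaces distant parts of the field by independent copies.

**Lemma 7.** *Suppose a procedure, using randomness independent of $Y$, adaptively reads $Y$ on a set $Q\subseteq\mathcal S_0$. It then outputs a possibly empty set $U\subseteq\mathcal S_0$ with $d(U,Q)>D$, and a function $\phi:\mathbb R^U\to[0,1]$ that is $1$-Lipschitz in the maximum norm. If $Y'$ is an independent copy of $Y$, then*
$$|\mathbb E\,\phi(Y_U)-\mathbb E\,\phi(Y'_U)|=\mathcal O(H^{-1/4}).$$

*Proof.* Let $\Delta^*=\max_{s\in\mathcal S_0}|\Delta_s^D|$. By (2), $\mathbb E\Delta^*=\mathcal O(D^{-\kappa-1}\sqrt{\log H})=\mathcal O(H^{-1/4})$.

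Fix the independent randomness and a possible outcome $(Q_0,U_0)$. The event that it occurs, and $\phi$ on that event, are determined by $Y_{Q_0}$. Write $Y_{U_0}=A+Y''$, where $A=\mathbb E[Y_{U_0}-\mu_{U_0}\mid Y_{Q_0}]$ and $Y''$ is independent of $Y_{Q_0}$. By the tower property, $\|A\|_\infty\le\mathbb E[\Delta^*\mid Y_{Q_0}]$.

Decompose $Y'_{U_0}$ in the same way. Given $Y_{Q_0}$, the two conditional expectations of $\phi$ then differ by at most $\mathbb E[\Delta^*\mid Y_{Q_0}]+\mathbb E\Delta^*$. Integrating over the event and summing over outcomes gives at most $2\,\mathbb E\Delta^*$. ∎

The second shows that no route, even one chosen with hindsight, gains much from quiet locations in passing. Call a quiet $s\in\mathcal S_0$ *deviant* if $|Y_s-\mu_s|>w_s$.

**Lemma 8.** *With probability at least $1-\epsilon$, for all $n$, every self-avoiding path of $n$ locations contains at most $\epsilon n+\sqrt H$ deviant ones.*

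*Proof.* If $d(s,u)>r$, then $|\mathrm{cov}[Y_s,Y_u]|=|\mathrm{cov}[\Delta_s^r,Y_u]|\le\rho(r)$. Summing over dyadic shells with (A1) gives $\sum_{u:d(s,u)>r}|\mathrm{cov}[Y_s,Y_u]|=\mathcal O(1/r)$. Take $r=\epsilon^{-4}$, so that this sum is at most $\epsilon^2/(2a)$.

Consider $k$ quiet locations that are pairwise more than $r$ apart. Since $w_s\ge\max(\epsilon,\sigma_s\sqrt{2a})$, every signed sum of their variables $(Y_s-\mu_s)/w_s$ has variance at most $k/a$. If all are deviant, one of the $2^k$ signed sums exceeds $k$. This has probability at most $(2e^{-a/2})^k$.

Let $\beta=\Lambda r^\kappa/\epsilon$. A violating path contains, in order, such a deviant sequence $v_1,\ldots,v_k$ with $k\ge(n+\sqrt H)/\beta$. In particular, $\sum_i d(v_i,v_{i+1})\le\beta k$. The number of sequences satisfying this last bound is at most
$$|\mathcal S_0|\,e^k\Big(\max_s\sum_ue^{-d(s,u)/\beta}\Big)^{k-1}\le|\mathcal S_0|\,\big(\mathcal O(\beta^\kappa)\big)^k.$$
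For large $c_0$, we have $\mathcal O(\beta^\kappa)\cdot2e^{-a/2}\le1/2$. The union bound over $k\ge\sqrt H/\beta\ge H^{1/4}$ is then at most $\epsilon$. ∎

The third compares the ideal game with an arbitrary walk.

**Lemma 9.** *Let $v_0,\ldots,v_n$ be a walk in $\mathcal S_0$ with $n\le T$, and fix $\mathcal L$. There is a set $I=I_1\cup I_2\subseteq\{1,\ldots,n\}$ such that $(v_t)_{t\in I_1}$ and $(v_t)_{t\in I_2}$ are self-avoiding paths and*
$$W(v_0,T,\mathcal L)-W(v_n,T-n,\mathcal L)\ge\sum_{t\in I}m(v_t)+\sum_{t\in\{1,\ldots,n\}\setminus I}\gamma(v_t,\mathcal L).$$

*Proof.* We first show that $W(v,T,\mathcal L)$ is convex in $T$. Take an optimal strategy for $T\ge1$, and let $\ell$ be the expected reward of its last time unit. With $T-1$ units, the truncated strategy earns $W(v,T,\mathcal L)-\ell$. With $T+1$ units, it can spend the extra unit settled at its final location. Since $\gamma\ge m$, this earns at least $W(v,T,\mathcal L)+\ell$. Convexity follows.

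As $W(v,0,\mathcal L)=0$ and $W(v,1,\mathcal L)\ge\gamma(v,\mathcal L)$, convexity gives
$$W(v,T,\mathcal L)\ge\gamma(v,\mathcal L)+W(v,T-1,\mathcal L).\tag{3}$$
Let $t^*$ maximize $\gamma(v_t,\mathcal L)$. Erase the loops of $v_0,\ldots,v_{t^*}$ and of $v_{t^*},\ldots,v_n$, and let $I_1$ and $I_2$ index the surviving steps. Apply the Bellman inequality along the first path, then (3) at $v_{t^*}$ exactly $n-|I|$ times, then the Bellman inequality along the second path. ∎

*Main Proof.* Let the robot follow an optimal policy. The buffers are disjoint, so for some $j$ it spends at most $\epsilon H$ expected steps in the buffer. Fix this $j$.

Let $\tau$ be the first time at which the robot is in a large cluster's halo or has met $M$ small clusters' halos. Set $\tau=H$ if there is no such time. Up to time $\tau$, whenever the robot first enters the halo of a small cluster $C$, add $(C,X_C)$ to a list $\mathcal L$. Let $J_k$ be the change in $W$ caused by the $k$-th addition, or $0$ if there is none. After any addition at time $\tau$, we have $W(s_\tau,H-\tau,\mathcal L)=H-\tau$, which bounds all later rewards.

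The additions cut $s_0,\ldots,s_\tau$ into at most $M+1$ pieces, on each of which $\mathcal L$ is constant. Apply Lemma 9 to a piece of length $n$, and assume the events of Lemmas 3(b) and 8. Each step of the piece except the last ends in $F$ or in the halo of a listed cluster. For these steps:

- If $t\notin I$, then $h(Y_{v_t})\le\gamma(v_t,\mathcal L)+4\epsilon$ unless $v_t$ is in the buffer. On $F$ this is Lemma 3(b), and on a patch it follows from the definition of $X_C$.
- If $t\in I$, then $h(Y_{v_t})\le m(v_t)+\epsilon$ unless $v_t$ is deviant or lies in a listed halo. There are at most $\epsilon n+2\sqrt H+2MH^{1/3}$ such exceptions.

Summing over the pieces and telescoping gives
$$\sum_{t=1}^Hh(Y_{s_t})\le W_j+\sum_{k=1}^MJ_k+5\epsilon H+\#\{\text{buffer steps}\}+\mathcal O(M^2\sqrt H).$$
The telescoped quantity $W_j+\sum_kJ_k$ is always nonnegative. So, off the assumed events, which fail with probability $\mathcal O(\epsilon)$, the inequality holds with $H$ added on the right.

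It remains to bound $\mathbb EJ_k$. Suppose the $k$-th addition concerns $C$ and occurs in state $(v,T,\mathcal L)$. Apply Lemma 7 with $U=P_C$, with $Q$ consisting of the previously measured locations and the previously listed patches, and with
$$\phi(y)=H^{-1}W\big(v,T,\mathcal L\cup\{(C,\max\nolimits_{s\in P_C}h(y_s))\}\big).$$
Take $U=\emptyset$ if there is no $k$-th addition. The lemma applies because $Q$ avoids $P_C^+$. Together with (1), it lets us replace $X_C$ by an independent draw from $\nu_C$ at a cost of $\mathcal O(H^{3/4})$. After that replacement the expected change is at most zero, by the Bellman inequality for opening $C$.

Thus $\sum_k\mathbb EJ_k\le\mathcal O(MH^{3/4})$. Since $H\ge M^{24}$, all error terms are $\mathcal O(\epsilon H)$. ∎

## F Proof of Lemma 5

Follow an optimal strategy of the ideal game, but settle immediately after any draw $x\ge1-2\epsilon$, and count that settlement at rate $x$. This loses at most $2\epsilon H$. The run is legal and has the same payoff in the colored game, except in two cases:

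- Two opened clusters share a color. The run is independent of the colors, so this has probability at most $M^2/M^3\le\epsilon$.
- There are $M$ draws, all below $1-2\epsilon$. By (1), this has probability at most $(1-q^*/2)^M\le\epsilon$.

Each case costs at most $H$, which proves the first claim.

For the second, add the set $\Gamma$ of used colors to the state, and allow $\mathcal L$ to be any list of offers with colors in $\Gamma$. Opening requires an unused color and $|\Gamma|<M$, so the available actions depend only on $(v,T,\Gamma)$. We claim that, for nonempty $\mathcal L$,
$$\widehat W(v,T,\Gamma,\mathcal L)=\max_{o\in\mathcal L}\widehat W(v,T,\Gamma,\{o\}).\tag{4}$$
We use induction on $T+M-|\Gamma|$, and check the identity for the value of each action. For settling it holds by the definition of $\gamma$, since $g=0$ on small clusters' halos. For moving it holds by induction.

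For opening $C$, let $\psi(o)$ be the value at $(v,T)$ with the color of $C$ added to $\Gamma$ and with the single offer $o$. By induction, the value of opening is
$$\int\max\Big(\max_{o\in\mathcal L}\psi(o),\ \psi((C,x))\Big)\,\nu_C(\mathrm dx).$$
The inner maximizer does not depend on $x$. So this equals the largest value of opening with a single offer from $\mathcal L$, which proves (4).

It therefore suffices to tabulate states with at most one offer, whose $x$ is a multiple of $1/H$. There are at most $(M^3+1)^M\,\mathrm{poly}(|\mathcal S|,H)$ such states. By (4), each Bellman update and each optimal action takes time $\mathrm{poly}(|\mathcal S|,H)$. ∎

## G Proof of Lemma 6

Run the procedure to completion, even past time $H$. Each opening takes $\mathcal O(H^{2/3})$ extra steps, and settling takes $\mathcal O(\epsilon H)$. So the $H$ time units of the game correspond to distinct real steps, all by time $H+\mathcal O(\epsilon H)$. Since $h\in[0,1]$, it suffices to bound the expected reward of these steps.

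Before settling, the robot's decisions depend on $Y$ only through the opened patches. These are more than $D$ away from the other patches, from $F$, and from the large clusters. Thus Lemma 7 applies in each use below.

Let $G$ be the payoff that the game credits along the run. As all actions are optimal, $G=\widehat W_j+\sum_{k\le M}J_k$, where $J_k$ is the change in $\widehat W$ at the $k$-th opening. A fresh draw from $\nu_C$ would make this change zero in expectation. By (2), the recorded $x$ differs from $X_C$ by $\mathcal O(H^{-1/6}\sqrt{\log H})$ in expectation. Lemma 7 and (1) then give $|\mathbb EJ_k|=\mathcal O(H^{5/6}\sqrt{\log H})$. Hence $\mathbb EG\ge\widehat W_j-\mathcal O(\epsilon H)$.

It remains to compare $G$ with the real reward.

- **Moves.** Only a move to some $u\in F$ is credited. Apply Lemma 7 with $U=\{u\}$, separately for each time unit, and then Lemma 2(a). The expected shortfall is $\mathcal O(\epsilon)$ per unit.
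- **Settling at an opened cluster.** The shortfall per unit is at most $1/H$ plus the largest sample-mean error over the opened patches. Its expectation is $\mathcal O(MH^{-1/6}\sqrt{\log H})=\mathcal O(\epsilon)$.
- **Settling by a search.** Apply Lemma 7 with $\phi(y)=(T/H)\max_{s\in U(v)}h(y_s)$, and then Lemma 3(a). Staying at the best location of $U(v)$ would fall short by $\mathcal O(\epsilon H)$ in expectation. By (2), choosing the empirically best one costs a further $\mathcal O(H\sqrt{(\log H)/r_H})=\mathcal O(\epsilon H)$.

Any other settlement is credited zero. ∎

## H Proofs of Theorem 1 and Its Corollaries

*Theorem 1.* For $H\ge M^{24}$, Lemmas 4–6 give loss $\mathcal O(\epsilon H)$ when (1) holds, and the failure of (1) adds at most $\epsilon H$. Everything except solving the games takes polynomial time.

For $H<M^{24}$, we use Theorem 3 of Ling, Low, and Jaillet (2016), with $R_2=R$ and $R_1=R_3=0$. With their choice of sampling parameters, it gives loss at most $\epsilon$ using a depth-$H$ tree with $\mathrm{poly}(H,L,1/\epsilon)$ sampled measurements per action. Here $L$ bounds constants satisfying $L_H=0$ and $L_t\le\alpha+L_{t+1}\sqrt{1+\alpha^2}$, where $\alpha$ bounds the norm of the GP regression weights.

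A posterior mean with weight vector $w$ has variance at least $\sigma_n^2\|w\|^2$ and at most $1$. So $\alpha\le1/\sigma_n$ and $L=e^{\mathcal O(H)}$. The tree then has size $\exp(\mathcal O(H^2+H\log(1/\epsilon)))=\exp(M^{\mathcal O(1)})$.

In both cases the time is $\exp(M^{\mathcal O(1)})\,\mathrm{poly}(|\mathcal S|,H)$, and $\log M=\mathcal O(b^2\epsilon^{-2}\log^2(1/\epsilon))$. Rescale $\epsilon$ by a constant. ∎

*Corollary 1.* Take $\epsilon=(\log\log H)^{-1/2}(\log\log\log H)^{c}$ for a large constant $c$. ∎

*Corollary 2.* Let $X=\max_{s\in\mathcal S_0}|h(Y_s)|$. The Gaussian Poincaré inequality gives $\mathrm{var}[X]\le1$, so $\mathbb EX^2\le\bar h^2$. With $K=\bar h/\epsilon$, we get $\mathbb E(X-K)_+\le\mathbb EX^2/(4K)\le\epsilon\bar h/4$. Clipping $h$ to $[-K,K]$ thus changes each policy's value by at most $\epsilon\bar hH/4$.

Map the clipped function affinely into $[0,1]$, making it $1/(2K)$-Lipschitz. It suffices to achieve loss $\epsilon^2H/4$ for this function. Let $\epsilon'$ and $a$ be the corresponding parameters of Section 3.

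If $K<a/\epsilon'^2$, the limits of $h$ bound $b$ in terms of $\epsilon$ and $h$ alone. If $K\ge a/\epsilon'^2$, every location is quiet, since $w_s\le2a/\epsilon'$. The flattening outside $[-b,b]$ and the point $y^*$ were used only for pivotal locations. We may therefore interpolate on all of $\epsilon'\mathbb Z$ and define $M$ with $b=1$. In both cases, short horizons are handled by $\epsilon$-GPP with the original reward. ∎

## I Proofs of Theorems 2 and 3

We use the hardness of the traveling salesman problem with distances one and two (Papadimitriou and Yannakakis 1993; Arora et al. 1998; see Karger, Motwani, and Ramkumar 1997 for Hamiltonian instances). There is a constant $\eta\in(0,1/3)$ and a polynomial-time map from 3-SAT formulas on $N$ variables to graphs $G$ on $n$ vertices, $N\le n\le N^{\mathcal O(1)}$, such that:

- If the formula is satisfiable, then $G$ has a Hamiltonian path (the *yes case*).
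- Otherwise, every ordering of the vertices has at least $3\eta n$ consecutive nonadjacent pairs (the *no case*).

Let $n'=\lceil(1-\eta)n\rceil$. In the no case, every sequence of at least $n'$ distinct vertices has at least $2\eta n$ such pairs.

**The domain.** Add a hub adjacent to all vertices. Replace each vertex by a *station*, a path of $n$ locations. Replace each edge by a *corridor*, a path of $L\ge n^3$ locations, attaching at most one corridor to each station location. The robot starts in the hub's station, and one location of each other station is *special*.

A ball of radius $r\le L/2$ meets at most one station and has $\mathcal O(r^2)$ locations. The whole domain has $\mathcal O(n^2L)=\mathcal O(L^2)$ locations. So (A1) holds with $\kappa=2$. All locations will be independent, so (A2) holds too.

A walk that visits $\tau$ special locations spends at least $L\tau$ steps in corridors. In the no case it spends at least
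$$L\big(\tau+2\eta n\,\mathbf 1\{\tau\ge n'\}\big).\tag{5}$$

**The field.** Special locations have independent values $\mathcal N(-x,1)$. Here $x=\Theta(\sqrt{\log n})$ is a rational chosen so that a value is positive with probability between $1/n$ and $2/n$. All other locations have the known value $-1$. We may generate the special values as an i.i.d. sequence $\Xi_1,\ldots,\Xi_n$, assigned in order of first visit.

*Proof of Theorem 2.* Take $H=\lceil c_2x\rceil nL$ for a large constant $c_2$, and put $\theta=L/H$. Let $G_k=\max_{i\le k}(h(\Xi_i)-h(-1))_+$, with $G_0=0$. Define
$$v=V^*/H-h(-1),\qquad\Upsilon=\sup_{\tau\le n}\mathbb E[(1-\theta\tau)G_\tau],$$
where the supremum is over randomized stopping times of $(\Xi_i)$.

The number $\tau$ of special locations that a policy visits is such a stopping time. The reward in excess of $h(-1)$ is zero in corridors and at most $G_\tau$ elsewhere. Hence $v\le\Upsilon$.

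In the yes case, follow the Hamiltonian path and measure each special location $n^2$ times. Apply an optimal stopping rule to the sample means, then go through the hub to the best location seen and stay. This takes $\tau L+\mathcal O(L)$ steps. The joint law of the sample means is within $\mathcal O(1/n)$ of that of $(\Xi_i)$ in total variation, and their largest error has expectation $\mathcal O(\sqrt{\log n}/n)$. So $v\ge\Upsilon-o(1/x)$.

In the no case, let $\tau$ come from an optimal policy. The event $E=\{\max_{i\le n'}\Xi_i\in[-1/2,0]\}$ has probability $\Omega(1)$, and $h'$ is bounded below by a positive constant on $[-1,1]$. So (5) gives
$$v\le\mathbb E[(1-\theta\tau)G_\tau]-\Omega(\theta n)\,\mathbb P(E,\ \tau\ge n').$$
Now modify $\tau$ by continuing to $n$ on the event $E'=\{\tau<n',\ \Xi_i\le0\text{ for all }i\le\tau\}$. More than $\eta n$ values remain, and each exceeds $1/x$ with probability $\Omega(1/n)$. So, on $E'$, the conditional expectation of $G_n-G_\tau$ is $\Omega(1/x)$, with a constant independent of $c_2$. The extra cost is at most $\theta n\le1/(c_2x)$. For large $c_2$, this gives
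$$\Upsilon\ge\mathbb E[(1-\theta\tau)G_\tau]+\Omega(1/x)\,\mathbb P(E').$$
Since $E\cap\{\tau<n'\}\subseteq E'$, the two displays yield $v\le\Upsilon-\Omega(1/x)$.

Suppose a planner has loss at most $c_3H/\sqrt{\log n}$, for a small enough constant $c_3$. Simulate it $\mathrm{poly}(n)$ times on the instance built from $G$, and on the instance built from an $n$-vertex path, which is a yes case. Comparing the average rewards decides the formula with bounded error.

Choose $\zeta>0$ with $n^\zeta\le\sqrt N$. For (a), take $L=n^3$ and $\epsilon=c_3/\sqrt{\log n}$. If $c\le\zeta c_3^2$, the total time is $2^{o(N)}$. For (b), take $L=\max(n^3,\lceil\exp(n^\zeta)\rceil)$, so that $\log\log H\ge\zeta\log n$. If $c\le c_3\sqrt\zeta$, the loss is small enough, and $\mathrm{poly}(|\mathcal S|,H)=2^{o(N)}$. Both contradict randomized ETH. ∎

*Proof of Theorem 3.* (a) Use the same field with $R(z)=\mathbf 1\{z>0\}$, $L=n^3$, and $H=3nL$. Let $\iota$ be the first index with $\Xi_\iota>0$, or $\infty$ if there is none. Nothing is earned before the $\iota$-th special location is reached, and staying there is optimal. In the yes case,
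$$V^*/H=\mathbb E[(1-\iota/(3n));\ \iota\le n]+o(1).$$
In the no case, (5) lowers this by at least $(2\eta/3)\,\mathbb P(n'\le\iota\le n)-o(1)=\Omega(1)$.

(b) Make all existing locations known. At each special location, attach a cycle through $L$ new independent locations of unit variance. This preserves (A1). Take $L=n^3$, $H=(2n+1)L$, and $\sigma_n=\eta/10$.

A first visit to a new location pays between $1$ and $1+\sigma_n$, and every other step pays at most $2\sigma_n$. In the yes case, the robot can visit all $nL$ new locations. In the no case, it either enters fewer than $n'$ cycles or, by (5), spends at least $(1+\eta)nL$ steps in corridors. Either way, it visits at most $(1-\eta)nL+L$ new locations. The gap in value is at least $\eta nL-L-2\sigma_nH=\Omega(H)$.

In both settings, simulating a polynomial-time planner with loss $cH$, for small $c$, decides 3-SAT with bounded error. ∎
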